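# Necessary and Sufficient Conditions for Universal Rates in Discrete Functional Estimation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Antos and Kontoyiannis gave a sufficient condition under which all estimators of a functional of a discrete distribution converge arbitrarily slowly. We replace it by explicit conditions that are necessary and sufficient, for all additive functionals with continuous summands and for all label-invariant functionals. For example, if $f$ is continuous and $f(0)=0$, then $\sum_i f(p_i)$ has a universal rate of convergence if and only if $f$ has a finite derivative at zero. Additive functionals obey a zero-one law. Either the plug-in estimate has a universal rate almost surely, or any given estimator misses any given rate, at a generic distribution, with probability tending to one along a subsequence. A second zero-one law shows, under mild regularity, that the universal rates for $\sum_i f(p_i)$ are exactly the uniformly attainable ones. We also find all universal rates for the entropy under information-moment conditions.

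**Key Words:** Functional estimation; universal rates; slow convergence; entropy estimation; Baire category.

## 1 Introduction

Let $X_1,\ldots,X_n$ be i.i.d. observations from an unknown member $P$ of a class $\mathcal D$ of distributions on a countable alphabet $\mathcal X$. We wish to estimate a real number $F=F(P)$. A *rate* is a positive sequence $\{a_n\}$ tending to zero. It is *universal* if there are estimators $F_n=F_n(X_1,\ldots,X_n)$ with $F_n-F=O_P(a_n)$ for every $P\in\mathcal D$. The implied constants may depend on $P$.

Antos and Kontoyiannis [2] asked when a universal rate exists. Their main result, [2, Theorem 3], assumes that $\mathcal D$ contains infinite-dimensional cubes of distributions in which the $k$th coordinate changes $F$ by at least a fixed $d_k>0$, while acting on a set of arbitrarily small probability. It concludes that, for any estimators and any rate, some $P\in\mathcal D$ satisfies

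$$\limsup_{n\to\infty}\mathbf P\{|F_n-F|>a_n\}\ge \tfrac12. \tag{1}$$

This hypothesis is not necessary. It excludes every functional that is uniformly continuous in total variation, and some of these, such as the Bayes error [1], have no universal rate. Much is now known about minimax risks of additive functionals [4][11][12][17]. In minimax lower bounds, however, the difficult distribution changes with $n$, so they do not decide what happens at a fixed $P$.

We consider three questions. Exactly which functionals have a universal rate? Can the constant in (1) be raised? When universal rates exist, what are they? We treat the following cases.

**Additive functionals.** For $F=\sum_i f_i(p_i)$ with arbitrary continuous $f_i$, a universal rate exists if and only if the $f_i$ are equicontinuous near zero and asymptotically linear there, in the sense of conditions (A) and (B) below. In that case the plug-in estimate has a universal rate. In every other case, (1) holds with $1$ in place of $1/2$, and for a generic $P$. This is our main result (Theorems 1 and 2).

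**Entropy.** On the class where $\mathbf E\{(-\log P(X))^r\}<\infty$, with $r>1$, a rate is universal if and only if $\liminf a_n(\log n)^{r-1}>0$.

**Label-invariant functionals.** Suppose $F$ and $\mathcal D$ depend only on the ranked probabilities. A universal rate exists if and only if the ranked class is a countable union of closed sets on which $F$ is uniformly continuous in the supremum norm. Otherwise (1) holds, and in this generality $1/2$ is the best constant.

Section 2 states conditions (A) and (B) and proves their sufficiency. Section 3 proves their necessity and gives examples. Section 4 identifies the universal rates of $\sum_i f(p_i)$ with its uniformly attainable rates. Sections 5 and 6 deal with the entropy and with label-invariant functionals. Three lemmas are proved in the Appendix.

Logarithms are natural, and $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. A *prior* $\pi$ is a finitely supported probability measure on distributions, and $\pi^{(n)}=\sum_P\pi(P)P^n$ is the resulting law of the sample.

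## 2 Universal Rates for the Plug-In Estimates

Fix $d\ge1$ and take $\mathcal X=\{1,2,\ldots\}\times\{1,\ldots,d\}$. The symbols $(i,1),\ldots,(i,d)$ form *block* $i$. Their probabilities form a vector $p_i$ in $\Sigma=\{s\in[0,1]^d:|s|\le1\}$, where $|\cdot|$ is the $\ell_1$ norm. Given continuous functions $f_i:\Sigma\to\mathbb R$, let

$$F(P)=\sum_i f_i(p_i),\qquad \mathcal D=\Big\{P:\sum_i|f_i(p_i)|<\infty\Big\}, \tag{2}$$

and assume $\mathcal D\neq\emptyset$. The case $d=1$ is that of [2], apart from an outer function, which is discussed in Section 3. Taking $d=2$ also brings in the error functionals of binary classification.

An *array* is a finitely supported nonnegative measure $t=(t_1,t_2,\ldots)$ on $\mathcal X$, with $t_i\in\Sigma$. Its mass is $|t|=\sum_i|t_i|$. Put

$$h_i=f_i-f_i(0),\qquad h(t)=\sum_i h_i(t_i).$$

Let $e_1,\ldots,e_d$ be the coordinate vectors. For $0<\delta\le1$, define the linear interpolant of $h_i$ at scale $\delta$ and the total interpolation error by

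$$\ell_i^\delta(s)=\sum_{v=1}^d s(v)\frac{h_i(\delta e_v)}{\delta},\qquad
\omega(\delta)=\sup_{|t|\le1,\ \max_i|t_i|\le\delta}\ \sum_i\big|h_i(t_i)-\ell_i^\delta(t_i)\big|.$$

The two conditions are:

**(A)** For some $\delta_0\in(0,1]$, the family $\{f_i\}$ is uniformly equicontinuous on $\{s:|s|\le\delta_0\}$.

**(B)** $\omega(\delta)\to0$ as $\delta\to0$.

Write $\widehat P_n$ for the empirical distribution, $\hat p_i$ for its blocks, and $\widehat F_n=F(\widehat P_n)$ for the plug-in estimate.

**Theorem 1** *If (A) and (B) hold, then $\mathcal D$ contains all distributions on $\mathcal X$, and there is a rate $\{a_n\}$ such that, for every $P$ and all $n\ge n_0(P)$,*

$$\mathbf P\{|\widehat F_n-F|>a_n\}\le4e^{-\sqrt n/(2d^2)}.$$

*In particular, almost surely $|\widehat F_n-F|\le a_n$ for all large $n$.*

We use the Dvoretzky–Kiefer–Wolfowitz inequality, with Massart's constant [15].

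**Proposition 1** *The empirical distribution function of $n$ i.i.d. real variables is uniformly within $\epsilon$ of the true one, except with probability at most $2e^{-2n\epsilon^2}$. Consequently, on a countable alphabet,*

$$\mathbf P\{\|\widehat P_n-P\|_\infty>\epsilon\}\le2e^{-n\epsilon^2/2}.$$

PROOF OF THEOREM 1. By (A), and since $h_i(0)=0$, the $h_i$ are uniformly bounded on $\{|s|\le\delta_0\}$. Comparing $h_i$ with $\ell_i^\delta$, for some $\delta\le\delta_0$ with $\omega(\delta)<\infty$, shows that $\sum_i|h_i(p_i)|<\infty$ for every $P$. Since $\mathcal D$ is nonempty, $\sum_i|f_i(0)|<\infty$. Hence $\mathcal D$ contains every $P$, and $F(P)$ differs from $\sum_ih_i(p_i)$ by a constant.

Let $k$ be large and $\delta=1/k$. Choose a continuous $\chi:[0,1]\to[0,1]$ that equals $0$ on $[0,\delta/2]$ and $1$ on $[\delta,1]$. For $x=(i,v)$ put

$$\phi_x(s)=\frac{h_i(\delta e_v)}{\delta}+\chi(|s|)\,\frac{h_i(s)-\ell_i^\delta(s)}{|s|},$$

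where the second term is zero at $s=0$. Then

$$h_i(s)-\sum_v s(v)\phi_{(i,v)}(s)=(1-\chi(|s|))\,(h_i(s)-\ell_i^\delta(s)).$$

Summing this over the blocks of $P$, and over those of $\widehat P_n$, gives

$$|\widehat F_n-F|\le2\omega(1/k)+\sup_{x=(i,v)}|\phi_x(\hat p_i)-\phi_x(p_i)|+\Big|\sum_{x=(i,v)}(\widehat P_n(x)-P(x))\phi_x(p_i)\Big|. \tag{3}$$

Regard $\phi_{(i,v)}$ as a function on $\Sigma$ if $i\le k$, and on $\{|s|\le\delta_0\}$ if $i>k$. By (A), this family is uniformly equicontinuous and is bounded by some $B_k\ge1$. Choose a strictly increasing sequence $n_k$ such that $kB_k\le n_k^{1/4}$, and such that changing the argument by at most $n_k^{-1/4}$ changes each member of the family by at most $1/k$. Set

$$a_n=2\omega(1/k)+2/k\qquad(n_k\le n<n_{k+1}).$$

This sequence does not depend on $P$, and it tends to zero by (B).

Fix $P$. For large $n$, with $k$ as above, we have $|p_i|+n^{-1/4}\le\delta_0$ for all $i>k$. By Proposition 1, $\sup_i|\hat p_i-p_i|\le n^{-1/4}$ except with probability at most $2e^{-\sqrt n/(2d^2)}$. On that event the second term of (3) is at most $1/k$. By Hoeffding's inequality, the third term exceeds $1/k$ with probability at most $2\exp\{-n/(2k^2B_k^2)\}\le2e^{-\sqrt n/2}$. This proves the bound, and the Borel–Cantelli lemma gives the last assertion. □

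## 3 Arbitrarily Slow Convergence

Slow-rate theorems are usually proved by randomizing over a cube of distributions [2][3][7]. In [2], information is hidden in a set that the sample does not visit. It can also be hidden among many light symbols, none of which is seen twice. This second device appears in work on the Bayes error [1], and it is the simplest case of the moment matching used in [12][16][17]. We show that, whenever (A) or (B) fails, a perturbation of tiny mass or a perturbation of many light symbols is available near every distribution. The perturbations are combined through Baire's theorem, as in the theory of consistent tests [6].

Give $\mathcal D$ the metric

$$\rho(P,Q)=\sum_i|p_i-q_i|+\sum_i|f_i(p_i)-f_i(q_i)|. \tag{4}$$

The map $P\mapsto(P,(f_i(p_i))_i)$ has closed image in $\ell_1\times\ell_1$, so $\rho$ is complete. Also, $F$ is $\rho$-continuous. A property holds for *generic* $P$ if it holds outside a countable union of nowhere dense sets. By Baire's theorem it then holds on a dense set. All balls below are open.

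**Theorem 2** *Suppose (A) or (B) fails. Then, for any estimators $\{F_n\}$ and any rate $\{a_n\}$, a generic $P\in\mathcal D$ satisfies*

$$\limsup_{n\to\infty}\mathbf P\{|F_n-F|>Ka_n\}=1\quad\text{for every }K>0. \tag{5}$$

*Thus $F$ has a universal rate if and only if (A) and (B) hold.*

**Corollary 1** *Let $f_i=f$ for all $i$, where $f$ is continuous and $f(0)=0$. Then $F$ has a universal rate if and only if $f$ is differentiable at the origin, that is, $f(s)=\ell(s)+o(|s|)$ for some linear $\ell$. Otherwise the conclusion (5) of Theorem 2 holds.*

PROOF. Condition (A) is automatic. Let

$$\varepsilon(\delta)=\sup_{0<|s|\le\delta}|f(s)-\ell^\delta(s)|/|s|.$$

Then $(1-\delta)\varepsilon(\delta)\le\omega(\delta)\le\varepsilon(\delta)$ for $\delta<1$, where the lower bound comes from $\lfloor1/|s|\rfloor$ blocks equal to $s$. Differentiability gives $\varepsilon(\delta)\to0$. Conversely, suppose $\varepsilon(\delta)\to0$. Taking $s=\delta'e_v$ with $\delta'\le\delta$ shows that $f(\delta e_v)/\delta$ satisfies Cauchy's criterion. The limits define a linear $\ell$ with $|f(s)-\ell(s)|\le2\varepsilon(|s|)|s|$. □

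The proof of Theorem 2 uses two lemmas, both proved in the Appendix.

**Lemma 1** *Let $(\mathcal D,\rho)$ be a complete metric space of distributions in which convergence implies convergence in $\ell_1$ and convergence of $F$. Fix $\{F_n\}$ and $\{a_n\}$.*

*(i) Either (5) holds for generic $P$, or there are a ball $U$ and constants $K,\eta,n_0>0$ such that*

$$\mathbf P\{|F_n-F|\le Ka_n\}\ge\eta\quad\text{for all }P\in U,\ n\ge n_0. \tag{6}$$

*(ii) Suppose that, for every ball $U$ and all positive integers $K,L$, there are infinitely many $n$ for which priors $\pi_1,\ldots,\pi_L$ on $U$ exist with these properties: $\mathrm{TV}(\pi_j^{(n)},\pi_1^{(n)})\le1/L$ for all $j$, and values of $F$ on the supports of different priors differ by more than $2Ka_n$. Then (5) holds for generic $P$.*

Let $P_0$ be a distribution supported on blocks $1,\ldots,N$, and fix a symbol $x_0$ with $P_0(x_0)>0$. For an array $t$ supported beyond block $N$, with $|t|\le P_0(x_0)$, define the distribution

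$$P_t=P_0+t-|t|\,\mathbf 1_{x_0}.$$

**Lemma 2** *Let $T$ be a random array, supported beyond block $N$ and taking finitely many values. Assume that its blocks are independent, that $|T_i|\le\delta$, and that its mean $t$ has $|t|\le P_0(x_0)$. Let $G$ be an event of positive probability on which $|T|\le P_0(x_0)$, and let $\pi$ be the law of $P_T$ given $G$. If $4n^2\delta\le1$, then*

$$\mathrm{TV}(\pi^{(n)},P_t^n)\le4n\sqrt\delta+\mathbf P(G^c).$$

PROOF OF THEOREM 2. Fix a ball $U$ and an integer $L$. We find $\epsilon>0$ such that, for every $n$, there are $L$ priors on $U$ that meet the total variation requirement of Lemma 1(ii) and whose $F$-values are at least $\epsilon$ apart. Since $a_n\to0$, this suffices. The construction depends on whether the following condition holds.

**(C)** $\sum_i|h_i(t_i)|\to0$ as $|t|\to0$, uniformly over arrays $t$.

*Case 1: (C) fails.* Let $U$ have center $P$ and radius $R$, and fix $x_0$ with $P(x_0)>0$. Each $h_i$ is continuous at zero, so there is $c>0$ with the following property. For every $N$ and $\tau>0$, there are a finite set $S\subset(N,\infty)$ and vectors $t_i$ with

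$$\sum_{i\in S}|t_i|\le\tau,\qquad\sum_{i\in S}|f_i(t_i)-f_i(0)|>4c.$$

By the triangle inequality, after replacing all the $t_i$ by zero if necessary, $\sum_S|f_i(t_i)-f_i(p_i)|>2c$. Discard indices so that the remaining differences $f_i(t_i)-f_i(p_i)$ have one sign and their absolute sum exceeds $c$.

Let $\epsilon=\min\{c/2,R/(4L)\}$. By the intermediate value theorem, we can move each $t_i$ along the segment toward $p_i$ so that the differences keep their sign and have absolute sum exactly $2\epsilon$. Call the replacement of $p_i$ by $t_i$ on $S$ a *move*. Its $\ell_1$ size is at most $\tau+\sum_{i>N}|p_i|$, which can be made arbitrarily small.

Take $2L$ moves on disjoint sets of blocks not containing $x_0$, and keep $L$ of the same sign. Obtain $Q_j$ from $P$ by making the first $j$ of these moves and restoring the total mass at $x_0$. As the sizes of the moves tend to zero,

$$\|Q_j-P\|_1\to0,\qquad \rho(Q_j,P)\to2j\epsilon<R,\qquad F(Q_j)\to F(P)\pm2j\epsilon,$$

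where the sign is the same for all $j$ (pass to a subsequence to fix it). For small enough moves, the point masses at the $Q_j$ are the required priors.

*Preparation for the other cases.* Assume (C). Then $\sum_i|h_i(p_i)|<\infty$ for every $P$, so, as in Theorem 1, $\mathcal D$ contains all distributions. Moving the far tail of a distribution onto one fixed symbol shows that finitely supported distributions are $\rho$-dense. Choose such a $P_0\in U$, with $N$ and $x_0$ as above. By (C), there is $0<\tau<P_0(x_0)/2$ such that all arrays $t$ beyond block $N$ with $|t|\le\tau$ satisfy

$$P_t\in U,\qquad\sum_i|h_i(t_i)|\le1,\qquad F(P_t)=h(t)+\kappa(|t|). \tag{7}$$

Here $\kappa$ is a continuous function on $[0,\tau]$, whose variation comes from the block of $x_0$.

*Case 2: (C) holds and (A) fails.* The family $\{f_i\}$ is not uniformly equicontinuous on $\{|s|\le\tau/L\}$, although each finite subfamily is. So there are $\epsilon>0$, distinct indices $i_k>N$, and vectors $s_k,s_k'$ of norm at most $\tau/L$, with

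$$|s_k-s_k'|\to0,\qquad f_{i_k}(s_k')-f_{i_k}(s_k)\ge2\epsilon.$$

Select $L$ of these indices with $k$ large. Let $t^j$ use $s_k'$ at the first $j$ selected indices and $s_k$ at the other selected indices. The arrays $t^j$ have mass at most $\tau$ and can be made arbitrarily close to each other in $\ell_1$. By (7) and the uniform continuity of $\kappa$, the point masses at the $P_{t^j}$ are the required priors.

*Case 3: (C) holds and (B) fails.* There is $c>0$ such that, along a sequence $\delta\to0$, we can find arrays $t$ with $|t|\le1$, $|t_i|\le\delta$, and

$$\sum_i|\gamma_i|>3c,\qquad\text{where }\gamma_i=\ell_i^\delta(t_i)-h_i(t_i).$$

Put $\epsilon=c\tau/(20L)$ and $m(\delta)=\sup_i\sup_{|s|\le\delta}|h_i(s)|$. Then $|\gamma_i|\le2m(\delta)$, and $m(\delta)\to0$ by (C). In what follows $\delta$ is small.

Discard the indices $i\le N$, and then keep only the $\gamma_i$ of one sign, so that $\sum|\gamma_i|>c$. Since $\delta\le\tau/4$, the remaining blocks can be divided greedily into at most $1+4|t|/\tau\le5/\tau$ groups, each of mass at most $\tau/2$. One group has $\sum|\gamma_i|>4L\epsilon$. Since each $|\gamma_i|\le\epsilon$, that group contains disjoint sets $S_1,\ldots,S_L$ with

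$$3\epsilon\le\sum_{i\in S_j}|\gamma_i|\le4\epsilon.$$

Set $t_i=0$ outside their union, so that $|t|\le\tau/2$.

Define $T^j$ as follows. Independently for each $i\in S_1\cup\cdots\cup S_j$, let $T_i^j=\delta e_v$ with probability $t_i(v)/\delta$ for $1\le v\le d$, and let $T_i^j=0$ otherwise. For all other $i$, let $T^j_i=t_i$. Then $\mathbf ET^j=t$, whereas

$$\mathbf Eh(T^j)=h(t)+\sum_{i\in S_1\cup\cdots\cup S_j}\gamma_i.$$

These $L$ means are at least $3\epsilon$ apart. We have $\mathbf{Var}|T^j|\le\delta$. Grouping the blocks of $T^j$ as above and using (7),

$$\mathbf{Var}\,h(T^j)\le m(\delta)\,\mathbf E\sum_i|h_i(T_i^j)|\le m(\delta)\,\mathbf E\{1+4|T^j|/\tau\}\le3m(\delta).$$

Therefore the event

$$G_j=\Big\{\big||T^j|-|t|\big|\le\delta^{1/4},\ \ |h(T^j)-\mathbf Eh(T^j)|\le\epsilon/2\Big\}$$

has probability tending to one. On $G_j$, for small $\delta$, the distribution $P_{T^j}$ lies in $U$, and its $F$-value is within $\epsilon$ of $\mathbf Eh(T^j)+\kappa(|t|)$.

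Let $\pi_j$ be the law of $P_{T^j}$ given $G_j$. The $F$-values under different $\pi_j$ are at least $\epsilon$ apart. For each fixed $n$, Lemma 2 gives $\mathrm{TV}(\pi_j^{(n)},P_t^n)\to0$ as $\delta\to0$. This completes the proof. □

**Remark.** Both theorems carry over to $g(F)$ when $g$ is continuous and strictly monotone on an interval $J\supset F(\mathcal D)$. Indeed, exhaust $J$ slowly by compact intervals. For every rate $\{a_n\}$ this gives a rate $\{b_n\}$ such that, for each $y\in J$ and all large $n$, every $y'\in J$ with $|y'-y|\le a_n$ has $|g(y')-g(y)|\le b_n$. This transfers Theorem 1. The same fact for $g^{-1}$ transfers Theorem 2: given an estimate $V_n$ of $g(F)$, choose $F_n\in J$ with $|g(F_n)-V_n|\le\sqrt{a_n}$ whenever this is possible.

**Examples:**

**Entropy and mutual information.** The function $-s\log s$ has no finite derivative at zero, so the entropy satisfies (5) for generic $P$. For a pair $(V,V)$ the mutual information equals $H(V)$. Hence, for any mutual information estimators and any rate, (5) holds at some pair with finite mutual information. This strengthens [2, Theorems 4 and 5].

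**Power sums and Rényi entropies.** The sum $\sum_ip_i^\alpha$, $\alpha>0$, has a universal rate exactly when $\alpha\ge1$. By the Remark, the Rényi entropy of order $\alpha\ne1$ has one exactly when $\alpha>1$.

**Expectation.** For $f_i(s)=c_is$ we have $\omega\equiv0$, and (A) holds exactly when $\{c_i\}$ is bounded. Together with the entropy, this shows that neither of (A) and (B) implies the other.

**A Lipschitz functional.** If $f(s)=s(2+\sin\log s)$, then $F$ is bounded and Lipschitz in total variation, so [2, Theorem 3] does not apply. By Corollary 1, $F$ has no universal rate.

**Index-dependent powers.** Consistency was proved in [2] for $\sum_{i\ge2}p_i^{i/(i+1)}$. This functional has a universal rate. Its summands are uniformly Hölder of order $2/3$, which gives (A). Treating $s\le i^{-3}$ and $s>i^{-3}$ separately, we get, for $s\le\delta$,

$$0\le f_i(s)-\ell_i^\delta(s)\le f_i(s)-s\le i^{-2}+s(i^{3/(i+1)}-1).$$

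Hence $\omega(\delta)\le N\delta^{2/3}+1/N+\sup_{i>N}(i^{3/(i+1)}-1)$ for every $N$, which gives (B).

**Classification.** A positively homogeneous function of degree one is differentiable at the origin only if it is linear. So (5) holds generically for every other continuous summand of this kind. With $d=2$, this includes the Bayes error, where $f(u,v)=\min(u,v)$, the asymptotic nearest neighbor error, where $f(u,v)=2uv/(u+v)$, and the conditional entropy of a binary label.

## 4 Exact Rates of Convergence

We next ask whether a given rate is universal. Call a rate *regular* if it is nonincreasing, $a_n=O(a_{2n})$, and $n^{-1/2}=O(a_n)$. When the summands are identical, allowing the constants to depend on $P$ gains nothing for such rates.

**Theorem 3** *In (2), let $f_i=f$, where $f$ is continuous, $f(0)=0$, and $f$ is Lipschitz on $\{s\in\Sigma:|s|\ge\delta\}$ for every $\delta>0$. For each regular rate $\{a_n\}$, exactly one of the following holds.*

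*(a) $\mathcal D$ contains all distributions, and some estimators satisfy $\sup_P\mathbf E\{(F_n-F)^2\}=O(a_n^2)$.*

*(b) For any estimators, (5) holds for generic $P\in\mathcal D$.*

Identify an array $t$ of mass at most one with the distribution $\bar t$ that places the remaining mass on an extra symbol $*$. For $0<\tau\le1$, let $w_n(\tau)$ be the supremum of those $\Delta\ge0$ for which there are priors $\pi,\pi'$ on arrays of mass at most $\tau$ with

$$\mathrm{TV}(\pi^{(n)},\pi'^{(n)})\le\tfrac12,\qquad h(t')-h(t)\ge\Delta\quad(t\in\operatorname{supp}\pi,\ t'\in\operatorname{supp}\pi'). \tag{8}$$

This quantity is nonincreasing in $n$. It is a version of the testing modulus of Donoho and Liu [8], and the next lemma follows their binary search method. A proof is included in the Appendix.

**Lemma 3** *Suppose $h$ is bounded on arrays of mass at most $\tau$, and $w_n(\tau)=O(a_n)$ for a regular rate. Then there are bounded estimators $\tilde h_n$, based on $n$ observations from $\bar t$, with $\sup_{|t|\le\tau}\mathbf E\{(\tilde h_n-h(t))^2\}=O(a_n^2)$.*

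PROOF OF THEOREM 3. The alternatives exclude each other by Chebyshev's inequality.

*Case 1: $w_n(\tau)=O(a_n)$ for some $\tau$.* Fix $n$ with $w_n(\tau)<\infty$. Point priors show that $|h(t)-h(t')|\le w_n(\tau)$ for arrays of mass at most $\tau$ that are within $1/(2n)$ of each other in $\ell_1$. Subdividing the segment from $0$ to $t$ shows that $h$ is bounded on these arrays. Restricting $t$ to the blocks where $f(t_i)$ has a given sign, we see that $\sum_i|f(t_i)|$ is bounded too.

Every distribution splits into a bounded number of single blocks and of groups of mass at most $\tau$. So $\mathcal D$ contains all distributions, and $F$ is bounded. Lemma 3 applies, and by truncation and Fatou's lemma its bound extends to measures $t$ of mass at most $\tau$ with infinite support.

Split the sample into halves. Using the first half, call a block *heavy* if its empirical mass exceeds $\tau/4$. Divide the other indices greedily into intervals of empirical mass at most $\tau/2$, the last interval being infinite. The number of pieces is bounded in terms of $\tau$. By Proposition 1, except with probability $O(e^{-cn})$ for some $c=c(\tau)>0$, every interval has true mass at most $\tau$ and every heavy block has true mass at least $\tau/8$.

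Now use the second half. For each interval, replace the observations outside it by $*$ and apply Lemma 3. For each heavy block, use the plug-in estimate of $f(p_i)$. Its mean squared error is $O(1/n)$, because $|f(s)-f(p_i)|\le C|s-p_i|$ for all $s\in\Sigma$ when $|p_i|\ge\tau/8$. Add the estimates, and clip the sum to a bounded interval containing the range of $F$. The mean squared error is $O(a_{\lfloor n/2\rfloor}^2+1/n+e^{-cn})=O(a_n^2)$, uniformly in $P$. So (a) holds.

*Case 2: $w_n(\tau)\ne O(a_n)$ for every $\tau$.* If (C) fails, then (b) follows from Case 1 of the proof of Theorem 2. Assume (C), and suppose that (b) fails. Then some estimators satisfy (6) on a ball $U$. Take $P_0,N,x_0,\tau,\kappa$ as in (7). The function $\kappa$ is now Lipschitz.

Fix integers $L>8/\eta^2$ and $M\ge3$, with $M$ large. By monotonicity and regularity, $\limsup_n w_{2Mn}(\tau/L)/a_n=\infty$. So, for arbitrarily large $n$, there are priors $\pi,\pi'$ on arrays of mass at most $\tau/L$ that satisfy (8) at sample size $2Mn$, with

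$$\Delta>2(K+1)a_n.$$

Place $L$ copies of this pair on disjoint sets of blocks beyond $N$. Independently for each $j\le L$, toss a fair bit $u_j$. Draw $t^j$ from the $j$th copy of $\pi$ if $u_j=0$, and from that of $\pi'$ if $u_j=1$. Let $Y_j$ be a sample of size $2Mn$ from $\bar t^j$. Put $t=\sum_jt^j$, so that $P_t\in U$. We obtain two incompatible bounds on how well $h(t)$ can be estimated from $Y_1,\ldots,Y_L$.

First, condition on $t^1,\ldots,t^L$. The first halves of the $Y_j$ give an estimate $\hat m\in[0,\tau]$ of $|t|$ with mean squared error at most $1/(Mn)$. From each second half, read an independent Poisson$(2n)$ number of entries. Apart from an event of probability $o(1)$ on which the entries run out, this gives independent Poisson counts with means $2n\,t(x)$. For the symbols in the support of $P_0$, generate independent Poisson counts with means $2nP_0(x)$ for $x\ne x_0$, and $2n(P_0(x_0)-\hat m)$ for $x_0$. Put all these observations in random order and keep the first $n$.

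If $\hat m$ were replaced by $|t|$, the law of this synthetic sample would be within $o(1)$ of $P_t^n$ in total variation. The Hellinger bound

$$\mathrm{TV}(\mathrm{Poi}(\lambda),\mathrm{Poi}(\mu))\le|\sqrt\lambda-\sqrt\mu|\le|\lambda-\mu|/\sqrt\lambda$$

shows that using $\hat m$ adds at most $2/\sqrt{MP_0(x_0)}$. Apply $F_n$ to the synthetic sample, and set $V=F_n-\kappa(\hat m)$. Since $n^{-1/2}=O(a_n)$, Chebyshev's inequality gives $|\kappa(\hat m)-\kappa(|t|)|\le a_n$ except with probability $O(1/M)$. By (6) and (7), for $M$ and then $n$ large enough,

$$\mathbf P\{|V-h(t)|\le(K+1)a_n\}\ge\eta/2. \tag{9}$$

Second, realize the same experiment in a different order. Independently for each $j$, draw $(Z_j,Z_j')$ from a maximal coupling of the two mixture laws. Draw $s^j$ from the posterior of the $j$th copy of $\pi$ given $Z_j$, and $s'^j$ from that of $\pi'$ given $Z'_j$. Only then toss $u_j$, and let $(t^j,Y_j)$ be $(s^j,Z_j)$ or $(s'^j,Z'_j)$ accordingly.

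Each $j$ belongs to $J=\{j:Z_j=Z_j'\}$ independently, with the same probability, which is at least $1/2$. Condition on all the underlying randomness except the bits $(u_j)_{j\in J}$. Then $V$ is fixed, while changing one of these bits from $0$ to $1$ raises $h(t)$ by at least $\Delta$. The bit patterns for which the event in (9) occurs therefore form an antichain.

As in Erdős's solution of the Littlewood–Offord problem [9], we apply Sperner's theorem: an antichain in $\{0,1\}^k$ has at most $\binom{k}{\lfloor k/2\rfloor}\le2^k/\sqrt{k+1}$ elements. The probability in (9) is thus at most

$$\mathbf E\{(|J|+1)^{-1/2}\}\le\big(\mathbf E\{(|J|+1)^{-1}\}\big)^{1/2}\le\sqrt{2/(L+1)}<\eta/2.$$

This contradiction proves (b). □

**Power sums.** Theorem 3 turns minimax lower bounds into lower bounds at a fixed distribution. For $1<\alpha<3/2$, Jiao, Venkat, Han and Weissman [12, Theorems 3 and 4] showed that the minimax mean squared error for $\sum_ip_i^\alpha$, with no bound on the alphabet size, has exact order $(n\log n)^{-2(\alpha-1)}$. It follows that (5) holds generically, for any estimators, whenever $\{a_n\}$ is regular and $\liminf a_n(n\log n)^{\alpha-1}=0$.

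## 5 Entropy Estimation: Moment Conditions

Take $d=1$, $H(P)=-\sum_ip_i\log p_i$, and

$$\mathcal D_r=\Big\{P:\ H^{(r)}=\sum_ip_i\log^r(1/p_i)<\infty\Big\},\qquad r>1.$$

Antos and Kontoyiannis [2] obtained the rate $(\log n)^{-1/2}$ on $\mathcal D_2$, and raised the possibility of algebraic rates. Wyner and Foster [18] showed that the plug-in estimate attains $1/\log n$ on $\mathcal D_2$, and that this power of the logarithm is optimal. For all $r>1$, Cohen, Kontorovich, Koolyk and Wolfer [4, Theorem 5(a)] proved that

$$\mathbf E|H(\widehat P_n)-H|\le\frac{1+\log n}{\sqrt n}+\frac{2^{r-1}H^{(r)}}{\log^{r-1}n}. \tag{10}$$

In their accompanying lower bound, both the distribution and the moment bound may depend on $n$. We obtain the exact threshold at a fixed distribution, for every $r>1$ and with no regularity assumption on the rate. Give $\mathcal D_r$ the complete metric (4) associated with the summand $s\log^r(1/s)$.

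**Theorem 4** *A rate $\{a_n\}$ is universal for the entropy on $\mathcal D_r$ if and only if*

$$\liminf_{n\to\infty}a_n\log^{r-1}n>0.$$

*If this lower limit is zero, then for any estimators, (5) holds with $F=H$ for generic $P\in\mathcal D_r$.*

PROOF. Sufficiency is (10). Suppose the lower limit is zero. Since $s\log(1/s)\le s+s\log^r(1/s)$, the generalized dominated convergence theorem shows that $H$ is $\rho$-continuous. We check the hypothesis of Lemma 1(ii).

Fix $U,K,L$. Finitely supported distributions are dense, so $U$ contains a ball of some radius $R$ around a finitely supported $P_0$. Fix $x_0$ in its support, choose $\theta>0$ with $\theta(L+2)^r<R$, and put

$$m=\theta/\log^rn,\qquad\delta_j=n^{-j-2}\quad(1\le j\le L).$$

Let $t$ place mass $\delta_L$ on each of $\lfloor m/\delta_L\rfloor$ new symbols. Independently at each of these symbols, let $T_i^j=\delta_j$ with probability $\delta_L/\delta_j$, and $T_i^j=0$ otherwise. Then $\mathbf ET^j=t$ and $\mathbf{Var}|T^j|\le n^{-3}$. So the event $G_j=\{||T^j|-|t||\le1/n\}$ has probability at least $1-1/n$. Let $\pi_j$ be the law of $P_{T^j}$ given $G_j$. Lemma 2 gives

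$$\mathrm{TV}(\pi_j^{(n)},P_t^n)\le4n^{-1/2}+n^{-1}.$$

On $G_j$ we have $\rho(P_{T^j},P_0)\le\theta(L+2)^r+o(1)$, so the priors are supported in $U$ for large $n$. Also, with $\kappa$ a function that is Lipschitz near zero,

$$H(P_{T^j})=\kappa(|T^j|)+|T^j|(j+2)\log n=\kappa(m)+\frac{(j+2)\theta}{\log^{r-1}n}+O\Big(\frac{\log n}{n}\Big).$$

Entropies under different priors thus differ by at least $\theta/(2\log^{r-1}n)$ for large $n$. This exceeds $2Ka_n$ infinitely often. □

## 6 Label-Invariant Functionals

We now drop additivity. Take $\mathcal X=\{1,2,\ldots\}$. Let $P^\downarrow$ list the nonzero probabilities of $P$ in nonincreasing order, followed by zeros if there are only finitely many. Let $\mathcal S$ be any set of nonincreasing distributions, and let $F:\mathcal S\to\mathbb R$ be any function, not necessarily measurable. Put $\mathcal D=\{P:P^\downarrow\in\mathcal S\}$ and $F(P)=F(P^\downarrow)$.

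Countable decompositions are a standard tool in the study of consistency [6][10][14], and the first step of the proof below is of that kind. The role of the supremum norm on ranked distributions goes back to Kingman [13]; see also P. Valiant [16].

**Theorem 5** *Consider the following condition.*

**(D)** *$\mathcal S$ is a countable union of relatively closed sets on each of which $F$ is uniformly continuous, both notions referring to $\|\cdot\|_\infty$.*

*(a) If (D) holds, there are estimators and a rate such that, for every $P\in\mathcal D$, almost surely $|F_n-F|\le a_n$ for all large $n$.*

*(b) If (D) fails, then for any estimators and any rate, some $P\in\mathcal D$ satisfies (1).*

*(c) The constant $1/2$ in (b) cannot be increased.*

Applying (b) to $\{\sqrt{a_n}\}$ shows that (D) is necessary and sufficient for the existence of a universal rate.

PROOF. (a) Let $\mathcal S_1,\mathcal S_2,\ldots$ be the sets in (D), and let $\omega_k$ be the modulus of continuity of $F$ on $\mathcal S_k$. Find the least $k$ for which $\mathcal S_k$ has a point within $n^{-1/4}$ of $\widehat P_n^\downarrow$. Let $F_n$ be the value of $F$ at such a point, or zero if there is no such $k$.

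Sorting does not increase supremum distances. By Proposition 1, almost surely $\|\widehat P_n^\downarrow-P^\downarrow\|_\infty\le n^{-1/4}$ for all large $n$. Since the $\mathcal S_k$ are closed, the selected index is eventually the least $k$ with $P^\downarrow\in\mathcal S_k$. The error is then at most $\omega_k(2n^{-1/4})$. A diagonal choice gives one rate that eventually dominates each of these null sequences.

(b) Suppose that some estimators and some rate violate (1) at every $P\in\mathcal D$. We derive (D). The sets

$$\mathcal A_k=\{P\in\mathcal D:\ \mathbf P\{|F_n-F|>a_n\}\le\tfrac12-\tfrac1k\ \text{ for all }n\ge k\}$$

increase to $\mathcal D$. Let $\pi,\pi'$ be priors on $\mathcal A_k$ under which $F$ takes constant values $y,y'$. For $n\ge k$,

$$\mathrm{TV}(\pi^{(n)},\pi'^{(n)})\le1/k\quad\Longrightarrow\quad|y-y'|\le2a_n. \tag{11}$$

Indeed, if $|y-y'|>2a_n$, the event $\{|F_n-y|\le a_n\}$ has probability at least $\frac12+\frac1k$ under one mixture and at most $\frac12-\frac1k$ under the other.

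Taking point priors in (11) shows that $F$ is $\ell_1$-continuous on each $\mathcal A_k$. Suppose $P_j\in\mathcal A_k$ and $P_j\to P\in\mathcal D$. The sequence and its limit lie in a common $\mathcal A_l$, so $F(P_j)\to F(P)$. Fatou's lemma then gives $P\in\mathcal A_k$. Thus $\mathcal A_k$ is $\ell_1$-closed in $\mathcal D$.

For an injection $\sigma:\mathcal X\to\mathcal X$ and $p\in\mathcal S$, let $\sigma p$ put mass $p_i$ at $\sigma(i)$. The injections form a closed subset of the completely metrizable space $\mathcal X^{\mathcal X}$, and $\sigma\mapsto\sigma p$ is continuous into $\ell_1$. By Baire's theorem, every $p\in\mathcal S$ belongs to one of the sets

$$\mathcal S_{k,z}=\{p\in\mathcal S:\ \sigma p\in\mathcal A_k\text{ for every injection }\sigma\text{ extending }z\},$$

where $z$ is a finite string of distinct symbols. There are countably many such sets. They are closed in $\mathcal S$, since convergence of distributions to a distribution is the same in $\ell_1$ and in $\|\cdot\|_\infty$. It remains to prove that $F$ is uniformly continuous on each of them.

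Fix $n\ge k$ and an integer $R\ge3kn^2$ exceeding the length of $z$. Let $p,q\in\mathcal S_{k,z}$ satisfy $\|p-q\|_\infty\le1/(3knR)$. Choose $M>R$ so that each of $p,q$ has mass at most $1/(6kn)$ beyond $M$.

Couple samples of size $n$ from $p$ and $q$ so that they agree once all symbols above $R$ are merged, except with probability at most $nR\|p-q\|_\infty\le1/(3k)$. For $i>R$ we have $p_i,q_i\le1/R$. Hence, within each sample, the observations above $R$ are distinct and at most $M$, except with total probability at most $n^2/R+1/(3k)\le2/(3k)$. With probability at least $1-1/k$, therefore, the two samples differ only by a permutation of the symbols $R+1,\ldots,M$.

Let $\xi$ be a uniform random permutation of these symbols, and let $\sigma$ be a fixed injection extending $z$. The laws of $(\sigma\circ\xi)p$ and $(\sigma\circ\xi)q$ are priors on $\mathcal A_k$ whose sample laws are within $1/k$ in total variation. By (11), $|F(p)-F(q)|\le2a_n$. Since $a_n\to0$, this proves uniform continuity.

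(c) We use Cover's rationality problem [5]. Let $\mathcal S=\{(\theta,1-\theta,0,\ldots):\frac12\le\theta\le\frac34\}$, and let $F$ be the indicator that $\theta$ is rational. By Baire's theorem, some member of any countable closed cover contains an interval, so (D) fails. Let $F_n$ be the parity of the number of times the symbol $X_1$ occurs in the sample. Then $\mathbf P\{F_n\ne F\}\to1/2$ for every $P\in\mathcal D$. □

**Ranked linear functionals.** Let $F=\sum_kc_kp_k^\downarrow$ on all distributions, with $\{c_k\}$ bounded. Then $F$ has a universal rate if and only if the Cesàro means $\bar c_k=(c_1+\cdots+c_k)/k$ converge.

To see this, write a nonincreasing $p$ as the mixture $\sum_k\lambda_kU_k$, where $U_k$ is uniform on $\{1,\ldots,k\}$ and $\lambda_k=k(p_k-p_{k+1})$. If $\bar c_k\to c$, then $F=c+\sum_k\lambda_k(\bar c_k-c)$ is a uniform limit of $\|\cdot\|_\infty$-Lipschitz functions, so (D) holds. Conversely, under (D), Baire's theorem gives an $\ell_1$ ball in $\mathcal S$ on which $F$ is uniformly continuous for $\|\cdot\|_\infty$. For some $p$ and $\tau>0$, this ball contains $(1-\tau)p+\tau U_k$ for all $k$. That sequence is Cauchy in $\|\cdot\|_\infty$, so $\bar c_k$ converges.

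## Appendix

PROOF OF LEMMA 1. (i) By Fatou's lemma, the function

$$P\mapsto\sum_{x\in\mathcal X^n}P^n(x)\,I_{\{|F_n(x)-F(P)|>ka_n\}}$$

is lower semicontinuous for $\rho$. Hence the sets

$$C_k=\{P:\ \mathbf P\{|F_n-F|\le ka_n\}\ge1/k\ \text{ for all }n\ge k\}$$

are closed. Relation (5) holds outside their union. Either every $C_k$ is nowhere dense, or one of them contains a ball.

(ii) Suppose (6) holds, with $K$ an integer. Take $L>2/\eta$, and take the given priors at some $n\ge n_0$. Let $E_j$ be the event that $|F_n-F(P)|\le Ka_n$ for some $P\in\operatorname{supp}\pi_j$. These events are disjoint, and

$$\pi_1^{(n)}(E_j)\ge\pi_j^{(n)}(E_j)-1/L\ge\eta-1/L.$$

Summing over $j$ gives $1\ge L\eta-1$, a contradiction. □

PROOF OF LEMMA 2. Let $\nu=P_0+T-|t|\mathbf 1_{x_0}$. This is a nonnegative measure of mass $1+Z$, where $Z=|T|-|t|$. Put $W=(1+Z)^n$. Jensen's inequality gives $\mathbf EW\ge1$. Since $e^y\le1+y+y^2$ on $[0,1]$,

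$$\mathbf Ee^{2n|T_i|}\le\exp\{(2n+4n^2\delta)|t_i|\}.$$

By independence, $\mathbf EW^2\le\mathbf Ee^{2nZ}\le e^{4n^2\delta}\le1+8n^2\delta$. It follows that

$$\zeta:=\mathbf E|W-1|\le3n\sqrt\delta.$$

If a string $x\in\mathcal X^n$ visits each block beyond $N$ at most once, then $\mathbf E\nu^n(x)=P_t^n(x)$ by independence. The other strings have $P_t^n$-probability at most $\binom n2\sum_i|t_i|^2\le n^2\delta/2$. Since $\mathbf E\nu^n$ has mass $\mathbf EW$,

$$\|\mathbf E\nu^n-P_t^n\|_1\le n^2\delta+\zeta.$$

On $G$, the nonnegative measures $\nu$ and $P_T$ differ only at $x_0$. One therefore dominates the other, and $\|\nu^n-P_T^n\|_1=|W-1|$. Hence

$$\|\mathbf E\{I_GP_T^n\}-\mathbf E\nu^n\|_1\le\mathbf E\{I_G|W-1|\}+\mathbf E\{I_{G^c}W\}\le\zeta+\mathbf P(G^c).$$

Finally, $\|\pi^{(n)}-\mathbf E\{I_GP_T^n\}\|_1=\mathbf P(G^c)$. Adding the three bounds and dividing by two,

$$\mathrm{TV}(\pi^{(n)},P_t^n)\le\zeta+n^2\delta/2+\mathbf P(G^c)\le4n\sqrt\delta+\mathbf P(G^c).\qquad\square$$

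PROOF OF LEMMA 3. Rescale so that $|h|\le1$, and hence $w_m(\tau)\le2$ for all $m$. By regularity, there are $C,\beta>0$ such that

$$w_m(\tau)<C(n/m)^\beta a_n\qquad(1\le m\le n).$$

Put $b=Ca_n$. Given $\Delta\ge b$, let $x=(\Delta/b)^{1/\beta}$ and $m=\lceil n/x\rceil$, so that $w_m(\tau)<\Delta$. For any $y$, the convex hulls of $\{\bar t^{\,m}:h(t)\le y\}$ and $\{\bar t^{\,m}:h(t)\ge y+\Delta\}$ are then at total variation distance at least $1/2$.

By the Hahn–Banach theorem in $\ell_1$, some $[0,1]$-valued statistic of $m$ observations has its means under these two hypotheses separated by a gap of $1/2$. Average it over $\lfloor n/m\rfloor\ge\min(x,n)/4$ disjoint batches. By Hoeffding's inequality, this gives a test of $h\le y$ against $h\ge y+\Delta$ with both error probabilities at most $e^{-\min(x,n)/32}$. If one hypothesis is empty, a constant test suffices.

Let $\Delta_j=2^{-j-1}$ and $I_0=[-1,1]$. Given $I_j=[y,y+4\Delta_j]$ with $\Delta_j\ge b$, test $h\le y+\Delta_j$ against $h\ge y+2\Delta_j$, and test $h\le y+2\Delta_j$ against $h\ge y+3\Delta_j$. Set

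$$I_{j+1}=\begin{cases}[y,\,y+2\Delta_j]&\text{if the first test selects its lower hypothesis,}\\ [y+\Delta_j,\,y+3\Delta_j]&\text{if only the second test does,}\\ [y+2\Delta_j,\,y+4\Delta_j]&\text{otherwise.}\end{cases}$$

Stop when $\Delta_j<b$, and let $\tilde h_n$ be the midpoint of $I_j$.

The left endpoint of $I_j$ is a multiple of $2\Delta_j$, so at most three of the possible intervals $I_j$ contain $h(t)$. If $h(t)\in I_j\setminus I_{j+1}$, one of the at most six tests attached to these intervals has erred, and the final error is at most $4\Delta_j$. With $x_j=(\Delta_j/b)^{1/\beta}$, we obtain

$$\mathbf E\{(\tilde h_n-h(t))^2\}\le4b^2+96\sum_{j:\,\Delta_j\ge b}\Delta_j^2\big(e^{-x_j/32}+e^{-n/32}\big).$$

The $x_j\ge1$ form a geometric progression, and $\Delta_j^2=b^2x_j^{2\beta}$. The right side is therefore $O(b^2+e^{-n/32})=O(a_n^2)$. □
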